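\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\CON}{\mathit{CON}}
\newcommand{\TC}{\mathit{TC}}
\newcommand{\pref}{{\succ}}

\title{Contracting preference relations without stratification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimal preference contraction discards selected preferences from a strict partial order, together with an inclusion-minimal set of further preferences whose removal restores transitivity. Mindolin and Chomicki showed how to compute it for relations given by equality and rational-order formulas, provided that the selected preferences are finitely stratifiable. We remove this restriction. In their formula language, where an attribute is compared only with the same attribute or with a constant, some minimal contraction is always expressible by a formula. It can be computed in time $n^{O(m)}$ for input length $n$ and $m$ attributes. It can also protect any set of preferences that is given by a formula and whose transitive closure avoids the selected ones. With protection, the exponent is optimal up to a constant factor under the Exponential Time Hypothesis. If formulas may compare different rational attributes, it becomes undecidable whether some minimal contraction is expressible. For finite preference relations, our method runs in matrix multiplication time.
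\end{abstract}

\section{Introduction}

In the \emph{binary relation} framework \cite{Cho03}, a user's preferences form a \emph{strict partial order (SPO)} $\succ$ over tuples. The order is usually infinite, so a database system stores it as a \emph{preference formula}. An operation that changes preferences should therefore return an SPO, and should return it as a formula.

Mindolin and Chomicki \cite{MC08,MC} introduced \emph{preference contraction}. The user names a subset $\CON$ of $\succ$, the \emph{base contractor}, that should no longer hold. Deleting it may destroy transitivity, so a larger set, a \emph{full contractor}, has to be deleted. This set should be minimal, and the user may ask that it avoid a set $P^+$ of \emph{protected} preferences.

Minimal full contractors exist by Zorn's lemma. The difficulty is to find one that is described by a formula. The main construction of \cite{MC} divides $\CON$ into strata and treats them one after another. It is defined when $\CON$ is \emph{stratifiable}, and it terminates when there are finitely many strata. More general base contractors are left there as future work. They arise from very simple requests.

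\begin{example}\label{ex:cars}
Cars have the attributes $price$ and $make$, and Ann prefers cheaper cars:
\[ o\succ o' \;\equiv\; o.price<o'.price. \]
She then learns that, within one make, a higher price pays for better equipment. So she withdraws the preferences
\[ \CON(o,o') \;\equiv\; o.price<o'.price \wedge o.make=o'.make. \]
Deleting only these is not enough: a cheap Fiat would be preferred to a mid-priced Ford, and that Ford to an expensive Fiat. This base contractor is not stratifiable. Nevertheless, a minimally contracted relation has a short formula:
\[ o\succ' o' \;\equiv\; o.price\le 15000<o'.price \wedge o.make\neq o'.make. \]
No further preference can be restored. For instance, preferring a Fiat at $20000$ to a Ford at $25000$ would make a Ford at $10000$ preferred to the Ford at $25000$. The threshold $15000$ is arbitrary, but we shall see that some threshold is unavoidable, although the input mentions no constant.
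\end{example}

We obtain the following results for the formula language of \cite{MC}, which does not compare different attributes. First, we show that \emph{every} contraction problem given by formulas has a minimal full contractor given by a formula, and we compute one in polynomial time for each fixed schema. The contractor can protect any $P^+$ that is given by a formula and can be protected at all (Theorem~\ref{thm:main}). The output needs at most one new constant in each interval determined by the input constants, and none if all attributes are rational (Theorem~\ref{thm:rational}). Second, we contract finite relations in matrix multiplication time (Theorem~\ref{thm:finite}). Third, we show that the contractors given by formulas already determine meet contraction (Corollary~\ref{cor:meet}).

Finally, we establish limits. Contractors of the form built in \cite{MC} need not exist, and the new constants can all be necessary. With protection, the exponent of the running time is optimal up to a constant factor under the Exponential Time Hypothesis. If formulas may compare different rational attributes, the existence of a minimal full contractor given by a formula is undecidable (Theorem~\ref{thm:undec}).

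\section{Basic Notions}

We use the setting of \cite{MC}. A schema consists of $m$ attributes. A \emph{$C$-attribute} ranges over an infinite set of uninterpreted constants, and a \emph{$Q$-attribute} ranges over the rationals. The set of all tuples is $\U$. An \emph{ERO-formula} is a Boolean combination of atoms
\[ o.A\;\theta\;o'.A \qquad\text{and}\qquad o.A\;\theta\;c, \]
where $o,o'$ are tuple variables, $c$ is a constant, and $\theta\in\{=,\neq\}$. For a $Q$-attribute $A$, the comparisons $<,>,\le,\ge$ are also allowed. A relation is \emph{finitely representable} if an ERO-formula defines it.

We view binary relations as directed graphs and write $xy$ for the edge from $x$ to $y$. For relations $X,Y$ on a set $V$, the composition is $XY=\{xz \mid \exists y\,.\,xXy\wedge yYz\}$. We write $X^{-1}$ for the converse, $\overline X$ for the complement in $V\times V$, $X^=$ for the reflexive closure, $\TC(X)$ for the transitive closure, and $X|_B$ for $X\cap(B\times B)$.

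\begin{definition}[\cite{MC}]
A \emph{preference relation} $\succ$ is an SPO on $\U$, and a \emph{base contractor} is a subset $\CON$ of $\succ$. A \emph{full contractor} of $\succ$ by $\CON$ is a relation $P^-$ such that $\CON\subseteq P^-\subseteq\pref$ and $\pref-P^-$ is transitive. It is \emph{minimal} if none of its proper subsets is a full contractor. For $P^+\subseteq\pref$, it is \emph{$P^+$-protecting} if $P^+\cap P^-=\emptyset$.
\end{definition}

Consider the $\succ$-paths all of whose nodes are end nodes of $\CON$-edges. The base contractor is \emph{stratifiable} if, for each starting node, these paths have bounded length. It is \emph{finitely stratifiable} if one bound serves for all starting nodes. We assume neither property.

It is convenient to work with the preferences that are kept.

\begin{definition}
An \emph{instance} is a triple $(V,R,P)$, where $R$ is an acyclic relation on $V$ and $P\subseteq R$ is transitive. A \emph{solution} is a maximal transitive subrelation of $R$ that contains $P$. The instance is \emph{reduced} if $PR\cup RP\subseteq R$.
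\end{definition}

The map $P^-\mapsto\pref-P^-$ is an inclusion-reversing bijection between the full contractors and the transitive subrelations of $\pref-\CON$. Hence $P^+$ can be protected only if $\TC(P^+)\cap\CON=\emptyset$. Under this condition, the $P^+$-protecting minimal full contractors are exactly the relations $\pref-T$, where $T$ is a solution of
\begin{equation}\label{eq:instance}
(\U,\ \pref-\CON,\ \TC(P^+)).
\end{equation}

\section{Preference contraction along a cut}

The lemmas of this section hold for arbitrary relations. We begin by removing the edges that are incompatible with the protected ones. For an instance $(V,R,P)$, the set of \emph{safe} edges is
\[ S(R,P)=\{xy \mid uv\in R \text{ whenever } uP^=x \text{ and } yP^=v\}. \]
The next lemma restates observations of \cite{MC} in our notation.

\begin{lemma}\label{lem:safe}
Let $(V,R,P)$ be an instance and $S=S(R,P)$. Then
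\begin{enumerate}
\item $P\subseteq S\subseteq R$, and $(V,S,P)$ is a reduced instance;
\item $(V,S,P)$ and $(V,R,P)$ have the same solutions;
\item $P$ is a maximal transitive subrelation of $R$ if and only if $S=P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $u=x$ and $v=y$ gives $S\subseteq R$. Transitivity of $P$ gives $P\subseteq S$ and $PS\cup SP\subseteq S$. If $T$ is transitive and $P\subseteq T\subseteq R$, then $P^=TP^=\subseteq T\subseteq R$, so $T\subseteq S$. This proves part 2 and the ``if'' direction of part 3. Finally, if $xy\in S-P$, then $P\cup\{uv\mid uP^=x\wedge yP^=v\}$ is a transitive subrelation of $R$ larger than $P$.
\end{proof}

Our method keeps \emph{all} edges that cross a cut. An edge on either side is then compatible with this choice exactly when it belongs to a trace of the crossing edges.

\begin{definition}
The \emph{left} and \emph{right traces} of a relation $G$ are
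\[ \Lambda(G)=\{xy\mid \forall v\,.\,yGv\Rightarrow xGv\},\qquad
   \Pi(G)=\{xy\mid \forall u\,.\,uGx\Rightarrow uGy\}. \]
\end{definition}

Both traces are reflexive and transitive. For every relation $X$,
\begin{equation}\label{eq:trace}
XG\subseteq G\iff X\subseteq\Lambda(G),\qquad GX\subseteq G\iff X\subseteq\Pi(G).
\end{equation}

\begin{lemma}\label{lem:cut}
Let $(V,R,P)$ be reduced. Let $V$ be partitioned into $V_1$ and $V_2$ with no $R$-edge from $V_2$ to $V_1$. Put
\[ G=R\cap(V_1\times V_2),\qquad R_1=R|_{V_1}\cap\Lambda(G),\qquad R_2=R|_{V_2}\cap\Pi(G). \]
Then $(V_i,R_i,P|_{V_i})$ is an instance for $i=1,2$. If $T_1,T_2$ are solutions of these instances, then $T=T_1\cup G\cup T_2$ is a solution of $(V,R,P)$.
\end{lemma}

\begin{proof}
Since the instance is reduced, $(P|_{V_1})G\subseteq G$ and $G(P|_{V_2})\subseteq G$. So $P|_{V_i}\subseteq R_i$ by \eqref{eq:trace}, which proves the first claim. Clearly $P\subseteq T\subseteq R$. The relation $T$ is transitive because $T_1,T_2$ are transitive and $T_1G\cup GT_2\subseteq G$.

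Let $T'$ be transitive with $T\subseteq T'\subseteq R$. Its edges between $V_1$ and $V_2$ are exactly those of $G$. Hence $(T'|_{V_1})G\subseteq G$ and $G(T'|_{V_2})\subseteq G$, so $T_i\subseteq T'|_{V_i}\subseteq R_i$. Maximality of $T_1$ and $T_2$ gives $T'=T$.
\end{proof}

Lemma~\ref{lem:cut} suffices for finite relations. An interval of rationals, however, can be cut forever. The next lemma shows that a single cut eliminates an attribute along which the relation is ordered lexicographically.

For a linearly ordered set $I$ and relations $G,H$ on a set $W$, define a relation on $I\times W$ by
\[ [G,H]_I=\{(s,x)(t,y)\mid (s<t\wedge xGy)\vee(s=t\wedge xHy)\}. \]
Note that $G$ may have cycles even when $[G,H]_I$ is acyclic.

\begin{lemma}\label{lem:elim}
Let an infinite linear order $I$ be partitioned into nonempty sets $I_1<I_2$. Let $(I\times W,R,P)$ be a reduced instance with $R=[G,H]_I$ and $P=[G_0,H_0]_I$. Write $\Lambda=\Lambda(G)$ and $\Pi=\Pi(G)$. Then
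\[ (W,\ H\cap\Lambda,\ H_0)\qquad\text{and}\qquad(W,\ H\cap\Pi,\ H_0) \]
are instances. Let $H_1$ and $H_2$ be solutions of the first and the second, and put
\begin{align*}
G_1&=\{xy\in\Lambda\mid xGv \text{ whenever } yH_1^=v\},\\
G_2&=\{xy\in\Pi\mid uGy \text{ whenever } uH_2^=x\}.
\end{align*}
Then the following relation is a solution of $(I\times W,R,P)$:
\begin{equation}\label{eq:elim}
T=[G_1,H_1]_{I_1}\ \cup\ \{(s,x)(t,y)\mid s\in I_1\wedge t\in I_2\wedge xGy\}\ \cup\ [G_2,H_2]_{I_2}.
\end{equation}
\end{lemma}

\begin{proof}
Reversing all relations and the order of $I$ exchanges the indices $1$ and $2$. So we give the arguments for $I_2$ only.

The relation $H$ is acyclic, $H_0\subseteq H$ is transitive, and $G_0\subseteq G$. Apply $RP\subseteq R$ to paths $(r,u),(s,x),(t,y)$ in the three cases $r<s<t$, $r<s=t$ and $r=s<t$. This gives
\begin{equation}\label{eq:three}
GG_0\subseteq G,\qquad GH_0\subseteq G,\qquad HG_0\subseteq G.
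\end{equation}
By the first two inclusions, $G_0\cup H_0\subseteq\Pi$. In particular, $(W,H\cap\Pi,H_0)$ is an instance.

First, we show $P\subseteq T\subseteq R$. The third inclusion in \eqref{eq:three} gives $H_2^=G_0\subseteq G_0\cup HG_0\subseteq G$. Hence $G_0\subseteq G_2\subseteq G$. Also $H_0\subseteq H_2\subseteq H$, and the claim follows.

Second, we show that $T$ is transitive. Since $H_2\subseteq\Pi$ and both relations are transitive, $H_2G_2\subseteq G_2$. Since $\Pi$ is transitive and $G\Pi\subseteq G$, we have $G_2\Pi\subseteq G_2$, and thus $G_2G_2\cup G_2H_2\subseteq G_2$. Together with $H_2H_2\subseteq H_2$, this makes $[G_2,H_2]_{I_2}$ transitive. A crossing edge followed by an edge of $[G_2,H_2]_{I_2}$ yields a crossing edge of $T$, because $G(G_2\cup H_2)\subseteq G\Pi\subseteq G$. Two crossing edges cannot be consecutive.

Finally, we show that $T$ is maximal. Let $T'$ be transitive with $T\subseteq T'\subseteq R$. All crossing edges of $R$ are already in $T$. We claim that
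\begin{equation}\label{eq:inPi}
(s,x)(t,y)\in T' \text{ with } s,t\in I_2 \quad\text{implies}\quad xy\in\Pi.
\end{equation}
Indeed, let $uGx$ and pick $r\in I_1$. Then $(r,u)(s,x)\in T$, so $(r,u)(t,y)\in T'\subseteq R$, and therefore $uGy$.

Now take any edge $(s,x)(t,y)\in T'$ with $s,t\in I_2$. Suppose $s=t$. By \eqref{eq:inPi}, the restriction of $T'$ to $\{s\}\times W$ is a copy of a transitive subrelation of $H\cap\Pi$ containing $H_2$. That subrelation equals $H_2$, so the edge is in $T$. Suppose $s<t$. For every $u$ with $uH_2^=x$, transitivity gives $(s,u)(t,y)\in T'\subseteq R$, so $uGy$. With \eqref{eq:inPi}, this shows $xy\in G_2$, and the edge is again in $T$.
\end{proof}

The two smaller instances in Lemma~\ref{lem:elim} depend neither on the position of the cut nor on each other's solutions. Thus the constants introduced by cuts never enter the recursive calls. This is why the algorithm below terminates.

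\section{Construction of a minimal full contractor}

\subsection{Cells, types and monotone attributes}

Let $\succ$, $\CON$ and $P^+$ be given by ERO-formulas of total length $n\ge2$. Let $K_A$ be the set of constants with which they compare the attribute $A$. The \emph{gaps} of a $Q$-attribute $A$ are the $|K_A|+1$ open intervals into which $K_A$ divides the rationals.

Let $\Gamma$ be the group of permutations of $\U$ that act on each attribute $A$ separately, by a bijection that fixes $K_A$ pointwise and is increasing if $A$ is a $Q$-attribute. We call its orbits on $\U$ \emph{cells} and its orbits on $\U\times\U$ \emph{types}. A set, relation or instance is \emph{invariant} if $\Gamma$ preserves it.

Every finite partial bijection of a domain extends to a bijection, and every increasing one on the rationals extends to an increasing bijection. So two sequences of $k$ tuples lie in the same orbit exactly when they satisfy the same atoms with constants from the sets $K_A$. Hence the invariant relations are those defined by ERO-formulas with these constants. There are at most $(2n+5)^{km}$ orbits for $k\le3$, and they can be listed by placing the values one at a time relative to the constants and the earlier values.

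We store an invariant relation as a list of types. Boolean operations and converse act directly on such lists. A composition is computed by scanning the orbits of triples, and a transitive closure by repeated composition. Each operation takes time $n^{O(m)}$. The same bound applies to the constructions of the previous section, since
\begin{equation}\label{eq:ops}
\begin{gathered}
S(R,P)=\overline{(P^=)^{-1}\,\overline R\,(P^=)^{-1}},\qquad
\Lambda(G)=\overline{\overline G\,G^{-1}},\qquad
\Pi(G)=\overline{G^{-1}\,\overline G},\\
G_1=\Lambda(G)-\overline G\,(H_1^=)^{-1},\qquad
G_2=\Pi(G)-(H_2^=)^{-1}\,\overline G.
\end{gathered}
\end{equation}

\begin{definition}
Let $R$ be an invariant relation on an invariant set $V$. Its \emph{cell graph} has the cells contained in $V$ as nodes, and one arc from $B$ to $B'$ for every type contained in $R\cap(B\times B')$. A $Q$-attribute $A$ is \emph{monotone} if
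\begin{enumerate}
\item the values $x.A$ for $x\in V$ all lie in one gap, and
\item either $x.A\le y.A$ for all $xy\in R$, or $x.A\ge y.A$ for all $xy\in R$.
\end{enumerate}
\end{definition}

If the cell graph is not strongly connected, Lemma~\ref{lem:cut} applies to a partition of the cells. The next lemma makes Lemma~\ref{lem:elim} applicable in the remaining case.

\begin{lemma}\label{lem:monotone}
Let $R$ be a nonempty, acyclic, invariant relation on an invariant set $V$. If its cell graph is strongly connected, then some $Q$-attribute is monotone.
\end{lemma}

\begin{proof}
Suppose that none is. Take a closed walk in the cell graph that uses every arc, and hence visits every cell of $V$. Denote its cells by $B_0,\dots,B_k=B_0$ and its types by $O_j\subseteq B_{j-1}\times B_j$. We construct tuples $x_0,\dots,x_k$ with $x_{j-1}x_j\in O_j$ such that $x_0$ and $x_k$ agree on all $Q$-attributes. A type imposes independent conditions on the different attributes, so we may treat them separately.

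Let $A$ be a $Q$-attribute. Each cell confines $A$ to a constant or to a gap. Call step $j$ \emph{tied} if $B_{j-1}$ and $B_j$ confine $A$ to the same gap. At a tied step, $O_j$ prescribes one of $<,=,>$ between $x_{j-1}.A$ and $x_j.A$. At any other step, it requires nothing of $A$ beyond what the two cells require.

If some step $j$ is not tied, choose values at positions $j,j+1,\dots,j+k-1$ modulo $k$, in this order. Each choice is possible because gaps have no endpoints, and the closing step $j$ holds automatically. If all steps are tied, then all cells of $V$ confine $A$ to the same gap. Since $A$ is not monotone, some step prescribes $<$ and some step prescribes $>$. So there are rational increments $\delta_1,\dots,\delta_k$ with the prescribed signs and with sum zero. Put $x_j.A=a+\varepsilon(\delta_1+\dots+\delta_j)$, where $a$ lies in the gap and $\varepsilon>0$ is a sufficiently small rational.

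Choose the values of the $C$-attributes successively for $x_0,\dots,x_k$. This is possible because the orbit $O_j$ projects onto the whole cell $B_{j-1}$.

Now $x_0$ and $x_k$ lie in the same cell and differ only on $C$-attributes. So $x_k=\gamma x_0$ for some $\gamma\in\Gamma$ that permutes finitely many uninterpreted values and fixes everything else. Such a $\gamma$ has a finite order $h$. The images of the $R$-path $x_0,\dots,x_k$ under $\gamma^0,\dots,\gamma^{h-1}$ join into a closed $R$-path. This contradicts acyclicity.
\end{proof}

\subsection{Computing a minimal full contractor: finitely representable relations}

Fix one rational $c_I$ in each gap $I$ of each $Q$-attribute. These rationals can be chosen with $O(n)$ bits each. Algorithm~\ref{alg:extend} combines the lemmas above.

\begin{algorithm}[ht]
\caption{{\tt extend}$(V,R,P)$}\label{alg:extend}
\begin{algorithmic}[1]
\REQUIRE $(V,R,P)$ is an invariant instance
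\STATE $R:=S(R,P)$
\IF{$R=\emptyset$}
  \RETURN $\emptyset$
\ELSIF{the cell graph of $R$ on $V$ is not strongly connected}
  \STATE split $V$ into nonempty unions of cells $V_1,V_2$ with no $R$-edge from $V_2$ to $V_1$
  \STATE compute $G,R_1,R_2$ as in Lemma~\ref{lem:cut}
  \RETURN ${\tt extend}(V_1,R_1,P|_{V_1})\cup G\cup{\tt extend}(V_2,R_2,P|_{V_2})$
\ELSE
  \STATE find a monotone attribute $A$ and its gap $I$
  \STATE reverse the order of $I$ if some $R$-edge decreases $A$
  \STATE write $V=I\times W$, $R=[G,H]_I$, $P=[G_0,H_0]_I$
  \STATE $H_1:={\tt extend}(W,H\cap\Lambda(G),H_0)$
  \STATE $H_2:={\tt extend}(W,H\cap\Pi(G),H_0)$
  \RETURN the relation \eqref{eq:elim} for $I_1=\{s\in I\mid s\le c_I\}$ and $I_2=I-I_1$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}{\bf (Contraction by arbitrary base contractors).}
Let a preference relation $\succ$, a base contractor $\CON$ and a relation $P^+\subseteq\pref$ be given by ERO-formulas of total length $n$ over $m$ attributes. Assume $\TC(P^+)\cap\CON=\emptyset$. Then an ERO-formula for a $P^+$-protecting minimal full contractor of $\succ$ by $\CON$ can be computed in time $n^{O(m)}$. Besides the input constants, it uses at most one constant for each gap of each $Q$-attribute.
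\end{theorem}

\begin{proof}
We show that {\tt extend} returns a solution of every invariant instance, and that this solution is defined by an ERO-formula using only the sets $K_A$ and the constants $c_I$. The induction is on the number $q$ of $Q$-attributes and, for fixed $q$, on the number $b$ of cells in $V$.

By Lemma~\ref{lem:safe} and \eqref{eq:ops}, line 1 produces a reduced invariant instance with the same solutions. If $R=\emptyset$, its solution is $\emptyset$.

If the cell graph is not strongly connected, the split in line 5 exists. The two new instances are invariant by \eqref{eq:ops} and have fewer cells. The claim follows from the induction hypothesis and Lemma~\ref{lem:cut}.

Otherwise Lemma~\ref{lem:monotone} provides a monotone attribute $A$; in particular, $q>0$. The elements of $\Gamma$ that change only $A$ act transitively on $I$ and on the increasing pairs in $I$. Since no edge of $R\supseteq P$ decreases $A$ in the chosen order, $V$, $R$ and $P$ have the form stated in line 11. Here $W,G,H,G_0,H_0$ are invariant over the schema without $A$. (The empty schema has a single tuple.) Both recursive calls therefore receive invariant instances with $q-1$ $Q$-attributes. By the induction hypothesis and Lemma~\ref{lem:elim}, line 14 returns a solution. By \eqref{eq:ops}, $G_1$ and $G_2$ need only the constants of $G,H_1,H_2$, and \eqref{eq:elim} adds only $c_I$. This completes the induction.

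Line 7 divides the cells between its two calls. Lines 12 and 13 keep the number of cells and decrease $q$. Hence the recursion tree has at most $2^qb$ leaves, and there are $n^{O(m)}$ calls. Each call examines a cell graph and performs a constant number of operations on relations. We store the returned relations as lists of types over the enlarged sets of constants, which have at most $2n+1$ elements per attribute. So each call takes time $n^{O(m)}$.

Apply {\tt extend} to the instance \eqref{eq:instance}. If it returns $T$, output the disjunction of the formulas describing the types in $\pref-T$.
\end{proof}

Taking $P^+=\emptyset$ gives ordinary minimal contraction, with no condition on the finitely representable relations $\succ$ and $\CON$. The output is in the input language, so contractions can be repeated.

\begin{example}
In Example~\ref{ex:cars} there is one cell, and $price$ is monotone. The set $W$ consists of the makes, $G$ is the relation $\neq$, and $H=\emptyset$. Both traces of $G$ are the equality relation, so $G_1,G_2,H_1,H_2$ are empty. Only the crossing edges remain in \eqref{eq:elim}. For $c_I=15000$ they form the relation $\succ'$.
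\end{example}

When all attributes are rational, no cuts are needed.

\begin{theorem}\label{thm:rational}{\bf (Contraction without new constants).}
Under the assumptions of Theorem~\ref{thm:main}, suppose that all attributes are $Q$-attributes. Then an ERO-formula for a $P^+$-protecting minimal full contractor that uses only the input constants can be computed in time $n^{O(m)}$.
\end{theorem}

\begin{proof}
Let $R=\pref-\CON$ and start with $T=\TC(P^+)$. While some type $O\not\subseteq T$ satisfies $\TC(T\cup O)\subseteq R$, replace $T$ by $\TC(T\cup O)$. This takes time $n^{O(m)}$. For the final $T$, let $S=S(R,T)$, which is invariant. By Lemma~\ref{lem:safe}, it suffices to show that every type $O\subseteq S$ lies in $T$. For this it is enough to prove
\begin{equation}\label{eq:absorb}
OT^=O\subseteq T^=O.
\end{equation}
Indeed, $T\cup T^=OT^=$ is then transitive, and it lies in $R$ because $O\subseteq S$.

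First let $O\subseteq B\times B$ for a cell $B$. Identify each gap with $\mathbb Q$ by an order isomorphism, so that $B$ becomes some $\mathbb Q^d$. A type within $B$ prescribes the signs of the coordinates of $y-x$. Thus it is transitive and translation invariant. Translation invariant relations commute under composition, so
\[ OT^=O=O\,(T^=|_B)\,O=(T^=|_B)\,OO\subseteq T^=O. \]
This proves $S|_B\subseteq T$ for every cell $B$.

Now let $O\subseteq S$ be any type, and let $xOy$, $yT^=x'$ and $x'Oy'$. Then $x$ and $x'$ lie in the same cell, and $xx'\in ST^=\subseteq S$. Hence $xx'\in T$ and $xy'\in TO$, which proves \eqref{eq:absorb}.
\end{proof}

\subsection{Computing a minimal full contractor: finite relations}

Let $\omega\ge2$ be any constant such that Boolean $N\times N$ matrices can be multiplied in time $O(N^\omega)$.

\begin{theorem}\label{thm:finite}{\bf (Contraction of finite relations).}
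Let $\succ$ be a preference relation on $N$ tuples, and let $\CON,P^+\subseteq\pref$ satisfy $\TC(P^+)\cap\CON=\emptyset$. Then a $P^+$-protecting minimal full contractor can be computed in time $O(N^\omega)$.
\end{theorem}

\begin{proof}
The closure $\TC(P^+)$ can be computed in time $O(N^\omega)$ \cite{FM}. Sort the tuples topologically. Reduce the instance by Lemma~\ref{lem:safe}, apply Lemma~\ref{lem:cut} to the two halves of the list, and recurse. An instance with one tuple has the solution $\emptyset$. By \eqref{eq:ops}, each call needs a constant number of matrix products. The running time satisfies $t(N)\le2t(\lceil N/2\rceil)+O(N^\omega)$, so it is $O(N^\omega)$.
\end{proof}

\section{Meet preference contraction}

The \emph{full $P^+$-protecting meet contractor} of \cite{MC} is the union of all $P^+$-protecting minimal full contractors. This union may involve contractors that no formula describes. We show that they contribute nothing extra, and that no finite database can tell them apart from the finitely representable ones.

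\begin{corollary}\label{cor:meet}
Under the assumptions of Theorem~\ref{thm:main}, let $P^-$ be any $P^+$-protecting minimal full contractor, and let $F\subseteq\pref$ be finite. Then some finitely representable $P^+$-protecting minimal full contractor agrees with $P^-$ on $F$. In particular, the full $P^+$-protecting meet contractor is the union of the finitely representable $P^+$-protecting minimal full contractors.
\end{corollary}

\begin{proof}
Let $R=\pref-\CON$ and $T=\pref-P^-$. For each $xy\in F-T$, Lemma~\ref{lem:safe} gives $u,v$ with $uT^=x$, $yT^=v$ and $uv\notin R$. Let $F'$ consist of $F\cap T$ and of those chosen pairs $ux$ and $yv$ that are not loops. The relation $F'$ is finite, hence finitely representable, and $\TC(P^+\cup F')\subseteq T$. Apply Theorem~\ref{thm:main} with $P^+\cup F'$ protected. The contracted relation contains $F\cap T$. It contains no $xy\in F-T$, since it would then contain the corresponding $uv$.
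\end{proof}

\section{Limits of preference contraction}

The construction of \cite{MC} produces a \emph{prefix} full contractor. This means that for every $xy\in P^-$ there is a $v$ with $xv\in\CON$ and $yT^=v$, where $T=\pref-P^-$. No method restricted to this form can handle all base contractors.

\begin{proposition}\label{prop:prefix}
There are finitely representable $\succ$ and $\CON$ with no prefix full contractor, finitely representable or not.
\end{proposition}

\begin{proof}
On the tuples $(s,i)$ with $s\in\mathbb Q$ and $i\in\{0,1,2\}$, let $(s,i)\succ(t,j)$ if $s<t$. Let $R$ consist of the $\succ$-edges with $j=i+1$ modulo $3$, and let $\CON=\pref-R$. Suppose that $\pref-T$ is a prefix full contractor, where $T\subseteq R$.

Call one of these tuples a \emph{sink} if no $T$-edge leaves it. Since $RR\cap R=\emptyset$, every $T$-edge ends in a sink. Conversely, by the prefix property, every $R$-edge ending in a sink is in $T$. Let $Z_i$ be the set of all $s$ such that $(s,i)$ is a sink. Then $s\in Z_i$ exactly when $Z_{i+1}$ has no element above $s$. So each $Z_i$ is upward closed, and hence empty or unbounded above. It follows that $Z_i$ is nonempty exactly when $Z_{i+1}$ is empty. This cannot hold for all three values of $i$.
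\end{proof}

The next two propositions concern the bounds in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:constants}
Consider tuples $(s,b)$ with one $Q$-attribute and one $C$-attribute, and any finite set of rational constants. Let $(s,b)\succ(t,b')$ if $s<t$ and $s,t$ lie in the same gap. Let $\CON$ consist of the $\succ$-edges with $b=b'$. Then every ERO-formula for a minimal full contractor has a constant in every gap.
\end{proposition}

\begin{proof}
Suppose that the formula has no constant in the gap $I$, and let $T$ be the contracted relation. Then $T|_{I\times W}=[E,\emptyset]_I$ for some relation $E$ on the set $W$ of uninterpreted values. The relation $E$ is transitive and irreflexive. Take distinct $b,b'\in W$ that do not occur in the formula. Exchanging them preserves $E$, so neither $bEb'$ nor $b'Eb$ holds.

For $s<t$ in $I$, the edge $(s,b)(t,b')$ is thus not in $T$. By Lemma~\ref{lem:safe}, there are $u,v$ with $uT^=(s,b)$, $(t,b')T^=v$ and $uv\notin\pref-\CON$. Since $u\succ v$, we have $uv\in\CON$. So $u$ and $v$ have the same uninterpreted value $d$. Then $b'E^=d$ and $dE^=b$, which gives $b'Eb$, a contradiction.
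\end{proof}

\begin{proposition}\label{prop:eth}
Under the Exponential Time Hypothesis, no algorithm computes an ERO-formula for a $P^+$-protecting minimal full contractor on all inputs of Theorem~\ref{thm:main} in time $f(m)\,n^{o(m)}$ with $f$ computable.
\end{proposition}

\begin{proof}
Under this hypothesis, the existence of a $k$-clique in a graph with $N$ vertices cannot be decided in time $f(k)N^{o(k)}$ \cite{CHKX}. Given a graph with symmetric, irreflexive edge relation $E$, take $C$-attributes $A_1,\dots,A_k$ and a $Q$-attribute $z$. Put
\begin{align*}
o\succ o'&\equiv o.z<o'.z,\\
P^+(o,o')&\equiv o.z=1\wedge o'.z=2,\\
\CON(o,o')&\equiv o.z=0\wedge o'.z=2\wedge\bigwedge_{i<j}\ \bigvee_{ab\in E}(o'.A_i=a\wedge o'.A_j=b).
\end{align*}
The relation $P^+$ is transitive and disjoint from $\CON$. If there is no $k$-clique, then $\CON$ and its only minimal full contractor are empty. If there is one, every $P^+$-protecting full contractor contains all edges from $z=0$ to $z=1$. So evaluating the output formula on one pair decides the clique problem. Here $m=k+1$, and $n$ is polynomial in $N$ for $k\le N$.
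\end{proof}

We turn to the formula language. An \emph{extended formula} may also compare different $Q$-attributes, of the same tuple or of different tuples. Such comparisons are excluded in \cite{MC} but allowed in \cite{Cho07}. Theorem~\ref{thm:main} fails for them.

\begin{example}\label{ex:shift}
On the rational triples $(l,a,b)$ with $l<a<b$, let $(l,a,b)\succ(l',a',b')$ if $l=l'$ and $b\le a'$. Let $\CON$ consist of the $\succ$-edges with $b<a'$. The remaining edges are the \emph{shifts} $(l,a,b)(l,b,d)$. The composition of two consecutive shifts is in $\CON$.

Let an extended formula define a transitive set $T$ of shifts, and fix $l$ above all its constants. Any two shifts with this $l$ are related by an increasing bijection of $\mathbb Q$ that fixes those constants. So $T$ contains all of these shifts or none. Transitivity rules out the first case. In the second case, one of them can be added to $T$. Hence no extended formula defines a minimal full contractor.
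\end{example}

\begin{theorem}\label{thm:undec}{\bf (Comparing different rational attributes).}
Over a schema with one $C$-attribute and seven $Q$-attributes, the following problem is undecidable: given extended formulas for a preference relation and a base contractor, is some minimal full contractor defined by an extended formula?
\end{theorem}

Appendix A proves this by using copies of Example~\ref{ex:shift} to enforce Boolean clauses.

\section{Related work}

\subsection{Relationships with contraction by strata}

The closest work is \cite{MC08,MC}, which defines the contraction problems studied here. Theorem 2 of \cite{MC} constructs a minimal full contractor for a stratifiable base contractor, and Theorem 5 there adds protection. Both yield formulas in the finitely stratifiable case. Our Theorem~\ref{thm:main} removes that hypothesis for all inputs given by ERO-formulas. We know of no earlier result that does so. The prefix contractor of \cite{MC} is unique when the base contractor is stratifiable, whereas our output depends on the chosen cuts. Propositions~\ref{prop:prefix} and~\ref{prop:constants} show that the prefix form has to be given up and that new constants have to be chosen.

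Two ingredients come from \cite{MC}. Part 3 of Lemma~\ref{lem:safe} is their minimality test (Corollary 1). The $\succ$-edges that are not safe for \eqref{eq:instance} form their set $C_{P^+}$ (Theorem 7).

\subsection{Relationships with algorithms for finite relations}

The finite algorithm of \cite{MC} runs in time $O(|\CON|^2\,|\pref|\log|\pref|)$. Chakraborty, Ghosh, Jha and Roy \cite{CGJR} find a maximal transitive subrelation of any relation with $N$ nodes and $M$ edges in time $O(N^2+NM)$. For extending a prescribed transitive subrelation, they note a naive bound of $O(N^{\omega+2})$. Theorem~\ref{thm:finite} concerns only acyclic relations. For those, it improves on these bounds for dense inputs and allows prescribed edges. Alechina, Liu and Logan \cite{ALL} measure a contraction by the number of preferences removed, and show that minimal contraction by a set of preferences is then NP-hard. Our minimality is by inclusion.

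\subsection{Other related frameworks}

Chomicki \cite{Cho07} studies revision, which combines a preference formula with new preferences. Representing constraint relations by finitely many order and equality patterns is standard in constraint databases \cite{KKR}. Traces are a classical tool of preference modelling \cite{DMRV}, and intersecting a relation with a trace gives the covering relation of voting theory \cite{Miller}. Lemma~\ref{lem:monotone} resembles the dictatorship theorems for orderings that are invariant under separate rescalings of the coordinates \cite{dAG}. The argument for Proposition~\ref{prop:prefix} is a variant of Yablo's paradox \cite{Yablo}. Encoding Post's problem by two orders, as we do in Appendix A, is an idea known from two-variable logic \cite{SZ}.

\section{Conclusions and future work}

Relations given by ERO-formulas can always be contracted minimally within the same language, and any finitely representable set of preferences that can be protected at all can be protected there. For a fixed schema this takes polynomial time. Comparisons between different rational attributes destroy this closure property and make the existence of a suitable formula undecidable.

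It remains open whether a richer output language, such as linear constraints, suffices for all inputs given by extended formulas. We have not implemented the algorithms. A practical implementation should avoid listing all types, and could let the user choose the thresholds $c_I$.

\section*{Appendix A}

We prove Theorem~\ref{thm:undec} by a reduction from Post's correspondence problem. An input consists of nonempty words $w_i^e$ over a finite alphabet $\Sigma$, for $1\le i\le p$ and $e\in\{1,2\}$. A \emph{match} is a nonempty sequence $i_1,\dots,i_h$ with $w^1_{i_1}\cdots w^1_{i_h}=w^2_{i_1}\cdots w^2_{i_h}$. The existence of a match is undecidable \cite{Post}.

In this appendix, \emph{definable} means defined by an extended formula. Quantifier elimination for dense orders and for equality lets us use first-order definitions freely and effectively. Lemma~\ref{lem:pcp} turns the words into an infinite system of clauses. The proof of the theorem then turns the clauses into a contraction problem.

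Call the rationals $r\in(0,1)$ \emph{rows} and the rationals $s\in(1,2)$ \emph{columns}. We use the Boolean variables
\[ \rho(i,r)\quad(0\le i\le p),\qquad \kappa(\sigma,s)\quad(\sigma\in\Sigma\cup\{\Box\}), \]
\[ \mu(e,i,k,r,s)\quad(e\in\{1,2\},\ 1\le i\le p,\ 1\le k\le|w_i^e|). \]
They say that row $r$ has index $i$, that column $s$ has letter $\sigma$, and that the $k$th letter of the word $w_i^e$ of row $r$ is placed in column $s$. Index $0$ and letter $\Box$ mark unused rows and columns. We require exactly one true variable in each of the following \emph{groups}:
\begin{enumerate}
\item for each $r$: the variables $\rho(i,r)$ for all $i$;
\item for each $s$: the variables $\kappa(\sigma,s)$ for all $\sigma$;
\item for each $e,i,k,r$ with $i\ge1$: the variables $\rho(j,r)$ with $j\neq i$, and $\mu(e,i,k,r,s)$ for all $s$;
\item for each $e$, $s$ and $\sigma\in\Sigma$: the variables $\kappa(\tau,s)$ with $\tau\neq\sigma$, and $\mu(e,i,k,r,s)$ for all $i,k,r$ such that the $k$th letter of $w_i^e$ is $\sigma$.
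\end{enumerate}

A \emph{positive clause} is a set of variables of which at least one must be true. A \emph{negative clause} is a set of which at least one must be false. Each group gives one positive clause, and each pair of distinct members of a group gives a negative clause. We add the negative clause $\{\rho(0,1/2)\}$. We also add the negative clauses
\begin{equation}\label{eq:order}
\{\mu(e,i,k,r,s),\ \mu(e,i',k',r',s')\}
\end{equation}
whenever $(r,k)$ precedes $(r',k')$ lexicographically and $s\ge s'$. Every variable lies in a group with at least two members, so it occurs in clauses of both signs.

Each variable and each clause is named by one of finitely many labels and at most four rationals from $(0,2)$. The sets of names and the membership relation are definable, and formulas for them can be computed from the words.

\begin{lemma}\label{lem:pcp}
The words have a match if and only if the clauses have a satisfying assignment whose set of true variables is definable.
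\end{lemma}

\begin{proof}
$(\Rightarrow)$ Given a match $i_1,\dots,i_h$, choose rows $1/2=r_1<\dots<r_h$ and give row $r_j$ the index $i_j$. Write the common word in an increasing sequence of columns, and leave all other rows and columns unused. Make $\mu(e,i_j,k,r_j,s)$ true when $s$ is the column of the $k$th letter of the $j$th factor on side $e$. Make all other $\mu$-variables false. This assignment is definable and satisfies all clauses.

$(\Leftarrow)$ By groups 1 and 2, each row has a unique index $i(r)$ and each column has a unique letter. Fix $e$. By groups 3, the true variables $\mu(e,i,k,r,s)$ all have $i=i(r)$, and they correspond bijectively to the pairs $(r,k)$ with $i(r)\neq0$ and $1\le k\le|w^e_{i(r)}|$. By groups 4, they also correspond bijectively to the used columns, with matching letters. By \eqref{eq:order}, the resulting bijection from the pairs $(r,k)$ to the used columns is increasing.

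For fixed $e,i,k$, consider the set of pairs $(r,s)$ for which $\mu(e,i,k,r,s)$ is true. It is definable, and $r<s$ always holds. So it is a finite union of products of points and intervals. It meets each row and each column at most once, and is therefore finite. Hence only finitely many rows are used, and row $1/2$ is one of them. For both values of $e$, the words of the used rows, in increasing order, spell the word written in the used columns. Their indices form a match.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Create a node $(v;l,a)$ for every variable $v$ and all rationals $2<l<a$. Create a node $(c;l,a,b)$ for every clause $c$ and all rationals $2<l<a<b$. A node is a tuple with one $C$-attribute for the label, four $Q$-attributes for the rest of the name, and three for $l,a,b$. Unused attributes are set to $0$. Let $R$ consist of the edges
\begin{align*}
(c;l,a,b)&\to(c;l,b,d) &&\text{for every clause $c$ (the \emph{shifts})},\\
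(v;l,a)&\to(c;l,a,b) &&\text{for every positive clause $c$ and $v\in c$},\\
(c;l,a,b)&\to(v;l,b) &&\text{for every negative clause $c$ and $v\in c$}.
\end{align*}
Give the nodes of negative clauses, variables and positive clauses the ranks $0$, $1$ and $2$, respectively. For nodes $x,y$, let $x\succ y$ if $x$ has smaller rank, or if the ranks agree and $x.a<y.a$. This is a definable SPO containing $R$. Put $\CON=\pref-R$. By Lemma~\ref{lem:pcp}, it remains to show that $R$ has a definable maximal transitive subrelation exactly when the clauses have a definable satisfying assignment.

We have $RR\cap R=\emptyset$. Indeed, a two-edge path through a variable node leads from rank $0$ to rank $2$, and no $R$-edge does so. Along every $R$-edge, the last displayed coordinate of the start node equals the $a$-coordinate of the end node. Along a two-edge path through a clause node, it is strictly smaller. Consequently, $T\subseteq R$ is transitive exactly when it has no two-edge path. Such a $T$ is maximal exactly when every $xy\in R-T$ is \emph{blocked}, meaning that a $T$-edge enters $x$ or leaves $y$.

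Suppose that a definable satisfying assignment is given. Let $T$ consist of the $R$-edges that leave nodes of true variables and those that enter nodes of false variables. It is definable and has no two-edge path. Every node of a positive clause has an entering $T$-edge, and every node of a negative clause has a leaving $T$-edge. So all shifts are blocked. Since each variable occurs in clauses of both signs, every node of a true variable has a leaving $T$-edge, and every node of a false variable has an entering $T$-edge. These block all other omitted edges. Thus $T$ is maximal.

Conversely, let $T$ be a definable maximal transitive subrelation of $R$. Fix $l>2$ above all constants in its formula. Suppose that $T$ contains a shift $(c;l,a,b)\to(c;l,b,d)$. Take an increasing bijection of $\mathbb Q$ that fixes every number up to $l$ and maps $a,b,d$ to $b,d,d+1$. Applied to all $Q$-attributes, it preserves $T$ and fixes the name $c$. So $T$ also contains $(c;l,b,d)\to(c;l,d,d+1)$, which is impossible. Hence every shift with this $l$ is omitted from $T$ and must be blocked.

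Declare $v$ true if some $T$-edge leaves $(v;l,l+3)$. This assignment is definable. For a positive clause $c$, consider the shift
\[ (c;l,l+3,l+4)\to(c;l,l+4,l+5). \]
Only shifts leave its end node. So it is blocked by a $T$-edge from some $(v;l,l+3)$ with $v\in c$, and this $v$ is true. For a negative clause $c$, consider the shift
\[ (c;l,l+1,l+2)\to(c;l,l+2,l+3). \]
Only shifts enter its start node. So it is blocked by a $T$-edge into some $(v;l,l+3)$ with $v\in c$. As $T$ has no two-edge path, this $v$ is false. Thus all clauses are satisfied.
\end{proof}

\end{document}
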